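\documentclass[12pt,leqno,fleqn]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.2in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{OldTheorem}{Theorem}
\renewcommand{\theOldTheorem}{\Alph{OldTheorem}}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbf E}
\newcommand{\PP}{\mathbf P}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\M}{\mathfrak M}

\title[A spectral bound for almost multiplicative systems]{A spectral bound in the comparison inequality for almost multiplicative systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{60E15, 42C05, 60G15}
\keywords{multiplicative system, $l$-wise independence, convex comparison, cumulants, lacunary subsystem}

\begin{document}
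\begin{abstract}
Karagulyan compared convex functions of $n$ bounded random variables with those of $l$-wise independent two-valued variables, at the cost of a factor $1+\mu$, where $\mu$ is the sum of the moduli of the normalized mixed moments of order at most $l$. We show that, up to a constant depending only on $l$, one can replace $\mu$ by a quantity in which the moments of order greater than $l/2$ enter only through operator norms. For fixed $l$ this also improves the Euclidean bound of O'Donnell and Zhao. As an application, for fixed $l\ge3$ every orthogonal system of $N$ variables bounded by one has a subsystem of size of order $N^{1/(l-1)}$ on which the comparison holds with a bounded factor. For even $l$ this order is optimal.
\end{abstract}
\maketitle

\section{Introduction}

Random variables $\phi_1,\ldots,\phi_n$ form a multiplicative system, in the terminology of Alexits \cite{Alex}, when every product of distinct members has mean zero. Bounded martingale differences and sufficiently lacunary trigonometric sequences have this property. This paper concerns systems that have it only approximately, and only for products of bounded length.

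Fix integers $2\le l\le n$. Let $\Z_n=\{1,\ldots,n\}$, let $\M_l$ consist of the sets $S\subset\Z_n$ with $1\le|S|\le l$, and write $x^S=\prod_{k\in S}x_k$. Suppose that
\begin{equation}\label{bounds}
A_k\le\phi_k\le B_k,\qquad A_k<0<B_k,\qquad k\in\Z_n,
\end{equation}
and put $C_k=\min\{-A_k,B_k\}$. The normalized moments of $\phi$, and two ways of measuring them, are
\[
m(S)=\frac{\E[\phi^S]}{C^S},\qquad \mu=\sum_{S\in\M_l}|m(S)|,\qquad \mu_2=\Big(\sum_{S\in\M_l}m(S)^2\Big)^{1/2}.
\]
The system is $\M_l$-multiplicative if $\mu=0$. We call $\xi=(\xi_1,\ldots,\xi_n)$ \emph{admissible} if each $\xi_k$ is $\{A_k,B_k\}$-valued with mean zero and any $l$ of the $\xi_k$ are independent. The main theorem of \cite{Kar1} is the following.

\begin{OldTheorem}[Karagulyan]\label{TA}
If $\phi$ satisfies \eqref{bounds}, there is an admissible $\xi$ such that, with $K=1+\mu$,
\begin{equation}\label{comp}
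\E\,\Phi\Big(\sum_{k=1}^na_k\phi_k\Big)\le K\,\E\,\Phi\Big(\sum_{k=1}^na_k\xi_k\Big)
\end{equation}
for all convex $\Phi:\R\to[0,\infty)$ and all real $a_1,\ldots,a_n$.
\end{OldTheorem}

In \cite{Kar2} this was extended, with the same constant, to functions of $n$ variables that are convex in each variable. Better constants come from work on the distance between a distribution on $\{-1,1\}^n$ and the $l$-wise uniform distributions. There Alon, Goldreich and Mansour \cite{AGM} corrected the moments one at a time, at total cost $\mu$. Alon et al.\ \cite{AAK} obtained the bound $O(\mu_2\log^{l/2}n)$, and O'Donnell and Zhao \cite{OZ} obtained $e^l\mu_2$. The argument of \cite{OZ}, combined with Lemma \ref{Lround} below, gives \eqref{comp} with $K=1+e^l\mu_2$. This is the best earlier estimate known to us.

We replace the Euclidean norm by operator norms. For a function $c:\M_l\to\R$ and integers $a,b\ge1$ with $a+b\le l$, let $M_{a,b}(c)$ be the matrix with rows indexed by the $a$-element sets $S$ and columns indexed by the $b$-element sets $T$, whose entry is $c(S\cup T)$ if $S\cap T=\varnothing$ and $0$ otherwise. Put
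\[
\|c\|_{(j)}=\max_{a+b=j}\|M_{a,b}(c)\|_{\ell^2\to\ell^2},\qquad 2\le j\le l,
\]
and define the \emph{spectral error} of $\phi$ by
\begin{equation}\label{sigma}
\sigma=\sigma(\phi,\M_l)=\max\Big\{\Big(\sum_{1\le|S|\le l/2}m(S)^2\Big)^{1/2},\ \max_{l/2<j\le l}\|m\|_{(j)}\Big\}.
\end{equation}

\begin{theorem}\label{T1}
Let $2\le l\le n$, let $\phi$ satisfy \eqref{bounds}, and put $\Gamma_l=(26l)^{5l}$. There is an admissible system $\xi$ such that
\begin{equation}\label{main}
\E\,G(\phi_1,\ldots,\phi_n)\le\big(1+\min\{\mu,\Gamma_l\sigma\}\big)\,\E\,G(\xi_1,\ldots,\xi_n)
\end{equation}
for every $G:\R^n\to[0,\infty)$ that is convex in each variable. In particular, \eqref{comp} holds with $K=1+\Gamma_l\sigma$.
\end{theorem}

\begin{corollary}\label{C1}
If the $\phi_k$ take the values $\pm1$ and $-A_k=B_k=1$, there are $l$-wise independent Rademacher variables $\xi_k$ with
\[
\PP(\phi=x)\le(1+\Gamma_l\sigma)\,\PP(\xi=x),\qquad x\in\{-1,1\}^n.
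\]
Hence the laws of $\phi$ and $\xi$ are at total variation distance at most $\Gamma_l\sigma$.
\end{corollary}

The operator norm is at most the Hilbert--Schmidt norm, so
\begin{equation}\label{HS}
\|c\|_{(j)}\le 2^{j/2}\Big(\sum_{|S|=j}c(S)^2\Big)^{1/2}
\end{equation}
and $\sigma\le2^{l/2}\mu_2$. There is no reverse inequality. Take $n/l$ independent blocks of $l$ signs, each block uniform on the sign vectors with product $1$. Then $\mu=n/l$ and $\mu_2=\sqrt{n/l}$, while $\sigma=1$.

For even $l\ge4$, Theorem \ref{T3} provides systems on which the best constant in \eqref{comp} is arbitrarily large and comparable to $\sigma$, whereas $\mu$ and $\mu_2$ are at least of order $\sqrt n\,\sigma$. The Euclidean term in \eqref{sigma} reflects a real obstruction, as Lemma \ref{Ltest} shows.

The gain concerns $n$ large compared with $l$. Our constant $\Gamma_l$ is larger than the $e^l$ of \cite{OZ}, we do not claim that its growth is optimal, and for $l=n$ the minimum in \eqref{main} equals $\mu$. The case $l=2$ follows from Krivine's method for Grothendieck's inequality \cite{Kri}; see \cite{KS} for related questions on Gram matrices of bounded functions. The new content is for $l\ge3$.

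If we allow a dilation of $\xi$, the Euclidean term can be removed as well, provided that moments are replaced by cumulants. Let $\kappa_\phi(S)$ be the joint cumulant of the variables $\phi_k$, $k\in S$.

\begin{theorem}\label{T2}
Let $2\le l\le n$, and let $\phi$ be a mean zero system satisfying \eqref{bounds}. Put $c(S)=\kappa_\phi(S)/C^S$ and
\[
\lambda=1+(26l)^{2l}\max_{2\le j\le l}\|c\|_{(j)}^{1/j}.
\]
There is an admissible $\xi$ such that $\E\,G(\phi)\le\E\,G(\lambda\xi)$ for every convex function $G:\R^n\to\R$.
\end{theorem}

Convex domination by a dilated vector with fully independent coordinates was proved by van Handel \cite{vH} in the Gaussian case and by Bednorz and Martynek \cite{BM} in the Rademacher case. Those results assume sub-Gaussian bounds, which involve moments of all orders. Theorem \ref{T2} uses only orders up to $l$, so it applies to sequences that mix at a polynomial rate. Let $\alpha(r)$ be the supremum of $|\PP(U\cap V)-\PP(U)\PP(V)|$ over all $k$, all events $U$ determined by $(\phi_i)_{i\le k}$ and all events $V$ determined by $(\phi_i)_{i\ge k+r}$.

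\begin{corollary}\label{C2}
Let $2\le l\le n$, and let $\phi_1,\ldots,\phi_n$ have mean zero, $|\phi_k|\le1$ and
\begin{equation}\label{mix}
\sum_{r\ge1}r^{l/2-1}\alpha(r)\le\Lambda .
\end{equation}
There are $l$-wise independent Rademacher variables $\xi_k$ such that $\E\,G(\phi)\le\E\,G(\lambda\xi)$ for all convex $G$, where $\lambda$ depends only on $l$ and $\Lambda$. For even $l$ the exponent $l/2-1$ cannot be lowered.
\end{corollary}

Condition \eqref{mix} is the one under which Yokoyama \cite{Yok} proved the bound $\E|\phi_1+\cdots+\phi_n|^l=O(n^{l/2})$ for bounded stationary sequences.

The outer step of the proof of Theorem \ref{T1} is taken from \cite{Kar1,AGM,OZ}: we mix the law of $\phi$ with a law whose moments have the opposite signs. Our contribution is the construction of the second law. We perturb a bounded function of a Gaussian vector by a smoothed truncation of the gradient of a polynomial. To first order, the cumulants of the result are fixed multiples of the coefficients of the polynomial. We show that the remainder is quadratically small in the operator norms, uniformly in $n$, and remove it by Brouwer's theorem. Norms of this kind are familiar from the theory of Gaussian chaos \cite{Lat}, and Lemma \ref{Lnet} adapts an ordering argument of Mingo and Speicher \cite{MS}.

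Section \ref{S2} carries out this construction, and Section \ref{S3} deduces the results stated above. Section \ref{S4} treats subsystems of orthogonal systems and the sharpness of Theorem \ref{T1}. Constants implied by $\lesssim$ and $\gtrsim$ depend only on $l$.

\section{Preliminary lemmas}\label{S2}

Moments and cumulants determine each other through
\begin{equation}\label{mc}
\E[\phi^S]=\sum_{\pi}\prod_{U\in\pi}\kappa_\phi(U),\qquad
\kappa_\phi(S)=\sum_{r=1}^{|S|}\frac{(-1)^{r-1}}r\sum_{(U_1,\ldots,U_r)}\prod_{i=1}^r\E[\phi^{U_i}],
\end{equation}
where $\pi$ runs over the partitions of $S$, and $(U_1,\ldots,U_r)$ over its ordered partitions into $r$ nonempty sets. Joint cumulants are multilinear, add when independent vectors are added, and vanish when the variables split into two independent groups.

The first lemma is the reduction to two-valued variables from \cite{Kar1,Kar2}, in probabilistic form.

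\begin{lemma}\label{Lround}
If $\psi$ is $\M_l$-multiplicative and satisfies \eqref{bounds}, there is an admissible $\xi$ such that $\E\,G(\psi)\le\E\,G(\xi)$ whenever $G:\R^n\to\R$ is convex in each variable.
\end{lemma}
\begin{proof}
Given $\psi$, choose the $\xi_k\in\{A_k,B_k\}$ independently, with conditional means $\psi_k$. The inequality follows from Jensen's inequality, applied in one variable at a time. Also $\E[\xi^S]=\E[\psi^S]=0$ for $S\in\M_l$. Every function $u_k$ on $\{A_k,B_k\}$ is affine, so expanding the product gives $\E\prod_{k\in S}u_k(\xi_k)=\prod_{k\in S}\E u_k(\xi_k)$ for $S\in\M_l$.
\end{proof}

A tensor of order $d$ is a real function $T$ on $\Z_n^d$, and $|T|$ is its Euclidean norm. For $d\ge2$, each division of the arguments into two nonempty groups, inputs and outputs, turns $T$ into a matrix. We write $\|T\|$ for the largest operator norm of these matrices. For a set function $c$, let $c^{(j)}(k_1,\ldots,k_j)$ be $c(\{k_1,\ldots,k_j\})$ if the indices are distinct and $0$ otherwise. The matrices of $c^{(j)}$ arise from $M_{a,b}(c)$ by repeating each row $a!$ times and each column $b!$ times and adding zero rows and columns. Thus
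\begin{equation}\label{order}
\|c^{(j)}\|\le\sqrt{j!}\,\|c\|_{(j)}.
\end{equation}
If the elements of the index set are colored independently and uniformly with colors $1,\ldots,p$, then
\begin{equation}\label{color}
\mathbf 1\{k_1,\ldots,k_p\text{ are distinct}\}=p^p\,\E\prod_{v=1}^p\mathbf 1\{k_v\text{ has color }v\}.
\end{equation}
Consequently, replacing by zero all entries with a repeated index multiplies the norm of a tensor of order $p$ by at most $p^p$.

\begin{lemma}\label{Lnet}
Consider a connected multigraph without loops on the vertices $1,\ldots,p$, where $p\ge2$. For each vertex $v$ let $T_v$ be a tensor with one argument $k_v$ and one argument $i_e$ for each edge $e$ at $v$. Then
\[
T(k_1,\ldots,k_p)=\sum_{(i_e)}\prod_{v=1}^pT_v\big(k_v,(i_e)_{e\ni v}\big)
\]
satisfies $\|T\|\le\prod_v\|T_v\|$.
\end{lemma}
\begin{proof}
Divide the vertices into nonempty sets $I$ and $J$. List first the vertices of $I$, in nonincreasing order of graph distance from $J$, and then those of $J$, in nondecreasing order of distance from $I$. Every vertex of $I$ then has a later neighbor, and every vertex of $J$ has an earlier one. Direct all edges forward.

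Regard as inputs of $T_v$ the indices of the incoming edges, together with $k_v$ if $v\in I$. The other arguments are outputs. Both groups are nonempty, so the resulting operator has norm at most $\|T_v\|$. Apply these operators in the listed order, each tensored with the identity on the other indices present at that stage. Their composition is $T$, viewed as an operator from $(k_v)_{v\in I}$ to $(k_v)_{v\in J}$.
\end{proof}

Let $g$ be a standard Gaussian vector in $\R^n$. Expectations and $L^p$ norms of functions on $\R^n$ refer to its law. All functions below are smooth, with derivatives of polynomial growth. Put $D_du(i_1,\ldots,i_d)=\E[\partial_{i_1}\cdots\partial_{i_d}u]$. We use the following standard facts (see \cite{Jan} and \cite[Chapter 7]{PT}).
\begin{enumerate}
\item The component of $u$ in the $d$th Wiener chaos is
\[
\frac1{d!}\sum_{i_1,\ldots,i_d}D_du(i_1,\ldots,i_d)\,{:}g_{i_1}\cdots g_{i_d}{:}\,,
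\]
where the colons denote the Wick product, and
\begin{equation}\label{Pars}
\E[uu']=\sum_{d\ge0}\frac1{d!}\langle D_du,D_du'\rangle.
\end{equation}
\item On the $d$th chaos, $\|u\|_p\le(p-1)^{d/2}\|u\|_2$ for $p\ge2$.
\item The expectation of a product of $p$ Wick products is the sum of the products of covariances over all pairings of the factors in which no pair lies within one Wick product. Their joint cumulant is the same sum, restricted to the pairings whose multigraph on $p$ vertices is connected.
\item The operator $P_\rho u(x)=\E\,u(\rho x+\sqrt{1-\rho^2}\,g)$ does not increase the supremum norm, and $D_dP_\rho u=\rho^dD_du$.
\end{enumerate}
For $F=(F_1,\ldots,F_n):\R^n\to\R^n$, let $D_dF$ be the tensor of order $d+1$ with entries $D_dF_k(i_1,\ldots,i_d)$, and set
\[
[F]=\sum_{d\ge1}\frac{l^{d/2}}{\sqrt{d!}}\,\|D_dF\|.
\]

\begin{lemma}\label{Lcum}
Let $2\le p\le l$ and $[F^1],\ldots,[F^p]<\infty$. The tensor whose entry at $(k_1,\ldots,k_p)$ is the joint cumulant of $F^1_{k_1}(g),\ldots,F^p_{k_p}(g)$ has norm at most $[F^1]\cdots[F^p]$.
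\end{lemma}
\begin{proof}
Since $|D_dF^v_k|\le\|D_dF^v\|$, facts (1) and (2) show that the chaos expansions converge in $L^l$. So we may expand the cumulant term by term, and the constant terms contribute nothing.

Fix degrees $d_1,\ldots,d_p\ge1$. By (3) and Lemma \ref{Lnet}, each connected pairing contributes a tensor of norm at most $\prod_v\|D_{d_v}F^v\|/d_v!$. By (3), H\"older's inequality and (2), the number of these pairings is at most
\[
\E\prod_{v=1}^p{:}g_1^{d_v}{:}\ \le\ \prod_{v=1}^p l^{d_v/2}\sqrt{d_v!}.
\]
Summation over the degrees finishes the proof.
\end{proof}

The next lemma allows us to truncate each coordinate of a gradient at no cost depending on $n$. From now on $\rho=1/(15\sqrt l)$.

\begin{lemma}\label{Ltrunc}
Let $f(x)=\sum_{2\le|S|\le l}w(S)x^S$, where $\|w^{(j)}\|\le\varepsilon$ for $2\le j\le l$. Let $\theta:\R\to\R$ have bounded derivatives of all positive orders. Put $F_k=\theta(\partial_kf)$ and $\beta=\max_k\|\theta'(\partial_kf)\|_2$. Then $[P_\rho F]\le\beta\varepsilon$.
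\end{lemma}
\begin{proof}
Fix $d\ge1$ and a division of the arguments $k,i_1,\ldots,i_d$ of $D_dF$ into two nonempty groups. By transposition and symmetry, we may assume that $k$ is an input and $i_1$ is an output. Put $u_k=\theta'(\partial_kf)$, so that $\partial_{i_1}F_k=u_k\,\partial_k\partial_{i_1}f$. Note that $D_jf=w^{(j)}$ for $j\ge2$, where $w^{(j)}=0$ for $j>l$. The Leibniz rule and \eqref{Pars} give
\begin{equation}\label{Leib}
D_dF_k(i_1,\ldots,i_d)=\sum_{U,V}\sum_{s\ge0}\frac1{s!}\sum_{\mathbf r\in\Z_n^s}D_{|U|+s}u_k(i_U,\mathbf r)\,w^{(|V|+s+2)}(k,i_1,i_V,\mathbf r),
\end{equation}
where $U$ and $V$ are complementary subsets of $\{2,\ldots,d\}$.

Fix $U,V,s$. Write $U=U'\cup U''$ and $V=V'\cup V''$, where one prime marks inputs and two primes mark outputs. The innermost sum in \eqref{Leib} is the matrix of the composition $x\mapsto y\mapsto z$, where
\begin{align*}
y(k,\mathbf r,i_{U''},i_{V'})&=\sum_{i_{U'}}D_{|U|+s}u_k(i_U,\mathbf r)\,x(k,i_{U'},i_{V'}),\\
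z(i_1,i_{U''},i_{V''})&=\sum_{k,\mathbf r,i_{V'}}w^{(|V|+s+2)}(k,i_1,i_V,\mathbf r)\,y(k,\mathbf r,i_{U''},i_{V'}).
\end{align*}
The first map acts separately for each $k$. By the Cauchy--Schwarz inequality and \eqref{Pars}, its norm is at most
\[
\max_k|D_{|U|+s}u_k|\le\beta\sqrt{(|U|+s)!}.
\]
The second map has norm at most $\varepsilon$, because $k$ and $i_1$ lie in different groups of arguments of $w^{(|V|+s+2)}$.

Now $(|U|+s)!\le2^{|U|+s}\,d!\,s!$, and the Cauchy--Schwarz inequality gives $\sum_s\sqrt{2^s/s!}\le\sqrt{2e^4}<11$. Hence
\[
\|D_dF\|\le11(1+\sqrt2)^{d-1}\sqrt{d!}\,\beta\varepsilon\le4\cdot3^d\sqrt{d!}\,\beta\varepsilon,
\]
and $[P_\rho F]\le4\beta\varepsilon\sum_{d\ge1}5^{-d}=\beta\varepsilon$.
\end{proof}

\begin{lemma}\label{Lreal}
Let $\delta=(26l)^{-4l}$. Suppose that $c:\M_l\to\R$ satisfies $|c(\{k\})|\le\delta$ for all $k$ and $\|c\|_{(j)}\le\delta$ for $2\le j\le l$. Then there is a random vector $\eta$ with values in $[-1,1]^n$ such that $\kappa_\eta(S)=c(S)$ for all $S\in\M_l$.
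\end{lemma}
\begin{proof}
Put
\[
\omega=(226\,l)^{1-l},\qquad\varepsilon=\frac{\omega}{4(2l)^l}.
\]
Let $\mathcal W$ be the compact convex set of families $(w(S))_{2\le|S|\le l}$ with $\|w^{(j)}\|\le\varepsilon$ for all $j$. For $w\in\mathcal W$ take $f$ as in Lemma \ref{Ltrunc}, and define
\[
H_k(x)=\sin(\rho x_k),\qquad Y_k=P_\rho\sin(\partial_kf),\qquad L_k=P_\rho\partial_kf,\qquad X=H(g)+Y(g).
\]
The tensor $D_dH$ vanishes unless all its indices coincide, and its entries have modulus at most $\rho^d$. So $[H]\le1$. By \eqref{Pars},
\[
\|\partial_kf\|_2^2\le\varepsilon^2\sum_{j\ge2}\frac1{(j-1)!}\le4\varepsilon^2.
\]
Apply Lemma \ref{Ltrunc} to $\theta(t)=\sin t$ and to $\theta(t)=\sin t-t$. Since $|\cos t-1|\le|t|$, we obtain
\begin{equation}\label{YL}
[Y]\le\varepsilon,\qquad[Y-L]\le2\varepsilon^2.
\end{equation}

Let $|S|=p$, $2\le p\le l$, and expand $\kappa_X(S)$ into $2^p$ terms by multilinearity. The term containing only $H$ vanishes, because the $H_k(g)$ are independent. In each of the $p$ terms containing $Y$ exactly once, write $Y=L+(Y-L)$. The $H_i(g)$ have mean zero, so in formula \eqref{mc} for the joint cumulant of $L_k$ and $H_i$, $i\in S\setminus\{k\}$, only the partition with one block survives. Since $L_k(x)=\sum_{T\ni k}\rho^{|T|-1}w(T)x^{T\setminus\{k\}}$, this cumulant equals
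\[
\E\big[L_kH^{S\setminus\{k\}}\big]=(\rho h)^{p-1}w(S),\qquad h=\E[g_1\sin(\rho g_1)]=\rho e^{-\rho^2/2}.
\]
As $\rho h\ge1/(226\,l)$, we have
\begin{equation}\label{expand}
\kappa_X^{(p)}=\omega_p\,w^{(p)}+R_p(w),\qquad\omega_p=p(\rho h)^{p-1}\ge\omega.
\end{equation}
Here $R_p(w)$ consists of the $p$ terms containing $Y-L$ and the $2^p-p-1$ terms containing $Y$ at least twice, all restricted to distinct indices. By Lemma \ref{Lcum}, \eqref{YL} and \eqref{color},
\[
\|R_p(w)\|\le p^p(2^p+p)\varepsilon^2\le2(2l)^l\varepsilon^2=\omega\varepsilon/2.
\]
By \eqref{order} and the inequality $8\cdot226^2<26^4$, we also have
\[
\|4^pc^{(p)}\|\le4^ll^{l/2}\delta\le\frac{\omega^2}{8(2l)^l}=\omega\varepsilon/2.
\]
Therefore the formula
\[
\Psi(w)^{(p)}=\omega_p^{-1}\big(4^pc^{(p)}-R_p(w)\big),\qquad2\le p\le l,
\]
defines a map of $\mathcal W$ into itself. It is continuous by \eqref{expand} and bounded convergence, so it has a fixed point by Brouwer's theorem. For this $w$ we have $\kappa_X(S)=4^{|S|}c(S)$ whenever $2\le|S|\le l$. Since $|X_k|\le2$ and $|\E X_k|\le1$, the variables
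\[
\eta_k=c(\{k\})+(X_k-\E X_k)/4
\]
have the required properties.
\end{proof}

\section{Proof of Theorems}\label{S3}

\begin{proof}[Proof of Theorem \ref{T1}]
Suppose that we have finitely many random vectors $\eta_{(i)}$ in $[-1,1]^n$ and weights $t_i\ge0$ with
\begin{equation}\label{cancel}
m(S)+\sum_it_i\,\E\big[\eta_{(i)}^S\big]=0,\qquad S\in\M_l.
\end{equation}
Put $t=\sum_it_i$. Let the law of $\psi$ be the mixture of the law of $\phi$, with weight $1/(1+t)$, and the laws of $(C_k\eta_{(i),k})_{k\le n}$, with weights $t_i/(1+t)$. Then $\psi$ is $\M_l$-multiplicative and satisfies \eqref{bounds}. Since $G\ge0$, Lemma \ref{Lround} gives
\[
\E\,G(\phi)\le(1+t)\,\E\,G(\psi)\le(1+t)\,\E\,G(\xi).
\]

The value $t=\mu$ is obtained as in \cite{Kar1}. For each $S$ with $m(S)\ne0$, take with weight $|m(S)|$ a vector that vanishes outside $S$ and is uniform on the sign vectors on $S$ with product $-\operatorname{sign}m(S)$.

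It remains to obtain \eqref{cancel} with $t\le\Gamma_l\sigma$, and we may assume that $\sigma>0$. We use two vectors.

Let $t_1=\sigma/\delta$. Apply Lemma \ref{Lreal} to the function $c$ equal to $-m(S)/t_1$ for $|S|>l/2$ and to $0$ for $|S|\le l/2$, and call the resulting vector $\eta_{(1)}$. A partition of $S\in\M_l$ into two or more blocks has a block of size at most $l/2$. So \eqref{mc} gives $\E[\eta_{(1)}^S]=c(S)$ for all $S\in\M_l$.

Let $t_2=(2l)^{l/2}\sigma/\delta$. Define $y(S)=-m(S)/t_2$ for $|S|\le l/2$ and $y(S)=0$ for $|S|>l/2$. The Euclidean norm of $y$ is at most $\delta'=(2l)^{-l/2}\delta$. Let $c'$ be given by the second formula in \eqref{mc}, with $y(U_i)$ in place of the moments. A set of size $p$ has at most $r^p$ ordered partitions into $r$ blocks. Hence, by the Cauchy--Schwarz and triangle inequalities,
\[
\Big(\sum_{|S|=p}c'(S)^2\Big)^{1/2}\le\sum_{r=1}^pr^{p/2-1}(\delta')^r\le p^{p/2}\delta',\qquad1\le p\le l.
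\]
By \eqref{HS}, Lemma \ref{Lreal} applies to $c'$. It yields a vector $\eta_{(2)}$ with $\E[\eta_{(2)}^S]=y(S)$ for all $S\in\M_l$.

These two vectors satisfy \eqref{cancel}, and $t_1+t_2=(1+(2l)^{l/2})\sigma/\delta\le\Gamma_l\sigma$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{C1}]
For sign vectors $x,y$ and $\Phi(t)=\max\{t-n+2,0\}$ we have
\begin{equation}\label{point}
\Phi\Big(\sum_kx_ky_k\Big)=2\cdot\mathbf 1\{y=x\}.
\end{equation}
Use this $\Phi$ and $a_k=x_k$ in \eqref{comp}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
Put $R=\lambda-1$. If $R=0$, then $\phi$ is $\M_l$-multiplicative and Lemma \ref{Lround} applies. Otherwise $R^{-j}\|c\|_{(j)}\le\delta^{j/2}\le\delta$ for $2\le j\le l$. By Lemma \ref{Lreal} there is a mean zero vector $\eta$ in $[-1,1]^n$ with $\kappa_\eta(S)=-R^{-|S|}c(S)$ on $\M_l$. Take it independent of $\phi$ and set
\[
\psi_k=(\phi_k+RC_k\eta_k)/\lambda.
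\]
This system satisfies \eqref{bounds}. Its cumulants vanish on $\M_l$, and hence so do its moments. Jensen's inequality with respect to $\eta$ and Lemma \ref{Lround} give
\[
\E\,G(\phi)\le\E\,G(\lambda\psi)\le\E\,G(\lambda\xi).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary \ref{C2}]
Let $2\le|S|\le l$, and let $r(S)$ be the largest gap between consecutive elements of $S$. Cutting at this gap splits $S$ into $S_1$ and $S_2$. Ibragimov's covariance inequality for variables bounded by one \cite{Ibr} gives
\[
\big|\E[\phi^U]-\E[\phi^{U\cap S_1}]\,\E[\phi^{U\cap S_2}]\big|\le4\alpha(r(S)),\qquad U\subset S.
\]
The cumulant is a polynomial in these moments, and it would vanish if the two groups were independent. Therefore $|\kappa_\phi(S)|\lesssim\alpha(r(S))$.

Consider the part of $M_{a,b}(\kappa_\phi)$ formed by the entries with $2^i\le r(S\cup T)<2^{i+1}$. It has $\lesssim2^{ib}$ nonzero entries in each row and $\lesssim2^{ia}$ in each column. By Schur's test its norm is $\lesssim2^{i(a+b)/2}\alpha(2^i)$. Since $\alpha$ is nonincreasing,
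\[
\|\kappa_\phi\|_{(j)}\lesssim\sum_{i\ge0}2^{il/2}\alpha(2^i)\lesssim\Lambda,\qquad2\le j\le l,
\]
and Theorem \ref{T2} applies.

Now let $l$ be even and $0<s<l/2$. With probability $n^{-s}$ let all the $\phi_k$ equal one common random sign, and otherwise let them be independent signs. Then $\alpha(r)\le3n^{-s}$ for $r<n$ and $\alpha(r)=0$ for $r\ge n$, so $\sum_rr^{s-1}\alpha(r)$ is bounded in $n$. But $\E(\sum_k\phi_k)^l\ge n^{l-s}$, whereas $\E(\sum_k\xi_k)^l\lesssim n^{l/2}$ for $l$-wise independent Rademacher variables. So $\lambda$ cannot remain bounded.
\end{proof}

\section{Lacunary subsystems and sharpness}\label{S4}

In this section $-A_k=B_k=1$. Let $K_l(\phi)$ be the infimum of the constants $K$ for which some admissible $\xi$ satisfies \eqref{comp} for all convex $\Phi\ge0$ and all coefficients. It is at least $1$, and it does not increase on passing to a subsystem.

\begin{lemma}\label{Ltest}
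Let the $\phi_k$ take the values $\pm1$. If a multilinear polynomial $Q$ of degree at most $l$ has constant term $1$ and is nonnegative on $\{-1,1\}^n$, then $K_l(\phi)\ge\E\,Q(\phi)$. In particular,
\[
K_l(\phi)\ge1+\sum_{1\le|S|\le l/2}m(S)^2.
\]
\end{lemma}
\begin{proof}
By \eqref{point}, inequality \eqref{comp} implies $\PP(\phi=x)\le K\,\PP(\xi=x)$ for all $x$. Hence $\E\,Q(\phi)\le K\,\E\,Q(\xi)=K$. For the last assertion, denote its right side by $s$ and put $q(x)=1+\sum_{1\le|S|\le l/2}m(S)x^S$. Let $Q$ be the multilinear polynomial equal to $q^2/s$ on the cube. Then $\E\,Q(\phi)\ge(\E\,q(\phi))^2/s=s$.
\end{proof}

Theorem \ref{TA} was used in \cite{Kar1} to extract sub-Gaussian subsequences from bounded orthogonal systems. We consider the corresponding problem for a fixed $l$. Among $N$ such variables, random selection gives about $N^{1/(2l)}$ with bounded $\mu$, and about $N^{1/l}$ with bounded $\mu_2$. The spectral error leads to the optimal exponent for even $l$.

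\begin{theorem}\label{T3}
Let $3\le l\le n\le\sqrt N$ and $\tau=n^{l-1}/N$.

\textup{(a)} Every orthogonal system $\phi_1,\ldots,\phi_N$ with $|\phi_k|\le1$ has a subsystem $\phi_J=(\phi_k)_{k\in J}$, $|J|=n$, with $\sigma(\phi_J,\M_l)\lesssim\sqrt\tau$. Hence $K_l(\phi_J)-1\lesssim\sqrt\tau$.

\textup{(b)} If $l$ is even, there is an orthonormal system of $N$ variables with values $\pm1$, all of whose subsystems of size $n$ satisfy
\[
K_l(\phi_J)\ge c_l\sqrt\tau,\qquad\mu_2(\phi_J)\ge\sqrt n\,(c_l\sqrt\tau-1),
\]
where $c_l>0$ depends only on $l$.
\end{theorem}

Apply (a) to the system in (b), with $\tau$ large. The resulting subsystem has $K_l$ and $\sigma$ both of order $\sqrt\tau$, while $\mu\ge\mu_2\gtrsim\sqrt n\,\sigma$. This is the sharpness statement made in the introduction. Taking $\tau$ to be a small and then a large constant, we also obtain the following.

\begin{corollary}
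Fix an even $l\ge4$ and $K>1$. Let $n(N)$ be the largest $n$ such that every orthogonal system of $N$ variables bounded by one has a subsystem of size $n$ with $K_l\le K$. For all large $N$, the ratio $n(N)/N^{1/(l-1)}$ lies between two positive constants depending only on $l$ and $K$.
\end{corollary}

The scalar Khintchine inequality in $L^l$ holds on much larger subsystems, of size of order $N^{2/l}$, by Bourgain's theorem \cite{Bou}.

\begin{proof}[Proof of Theorem \ref{T3}(a)]
We have $\|\sum_ka_k\phi_k\|_2^2\le\sum_ka_k^2$. So for every random variable $\zeta$ with $|\zeta|\le1$,
\begin{equation}\label{Bessel}
\sum_s\big(\E[\zeta\phi_s]\big)^2\le1,\qquad\big\|\big(\E[\zeta\phi_s\phi_t]\big)_{s,t}\big\|_{\ell^2\to\ell^2}\le1.
\end{equation}
Let $I$ be a uniformly random subset of $\Z_N$ of size $2n$. It contains a given set of size $r$ with a probability $q_r\le(2n/N)^r$ that depends only on $r$. Put $W_j=\sum_{S\subset I,\,|S|=j}m(S)^2$. By \eqref{Bessel},
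\begin{equation}\label{Wj}
\E W_j\le q_jN^{j-1}\lesssim n^j/N,\qquad1\le j\le l.
\end{equation}

Let $a+b=l$ with $1\le a\le b$, so that $a\le l-2$. Let $M$ be the matrix $M_{a,b}(m)$ of the subsystem $\phi_I$, and let $O_a$ be the sum of the squares of the off-diagonal entries of $MM^{\mathsf T}$. We claim that
\begin{equation}\label{Oa}
\E O_a\lesssim\tau^2.
\end{equation}
Indeed, $\E O_a=\sum_{u=1}^a\sum_{v=0}^bq_{l+u+v}\Sigma_{u,v}$, where
\[
\Sigma_{u,v}=\sum m(S\cup T)\,m(S'\cup T)\,m(S'\cup T')\,m(S\cup T').
\]
The sum is over the subsets of $\Z_N$ with $|S|=|S'|=a$, $|T|=|T'|=b$, $|S\setminus S'|=u$, $|T\setminus T'|=v$ and $(S\cup S')\cap(T\cup T')=\varnothing$. Put $r=l+u+v$, which is the size of the union of the four sets.

Suppose that $v=0$. Mark elements $s\in S\setminus S'$ and $s'\in S'\setminus S$. There are $\lesssim N^{r-2}$ choices of $S\setminus\{s\}$, $S'\setminus\{s'\}$ and $T$. For each of them, the sum of $m(S\cup T)^2m(S'\cup T)^2$ over $s,s'$ is at most $1$ by \eqref{Bessel}. Since $r\le l+a\le2l-2$, we get $q_r\Sigma_{u,0}\lesssim n^r/N^2\le\tau^2$.

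Suppose that $v\ge1$. Mark also $t\in T\setminus T'$ and $t'\in T'\setminus T$. Summing over the marks counts each term exactly $u^2v^2$ times. There are $\lesssim N^{r-4}$ choices of the four sets with their marks removed. Once they are fixed, $s,s',t,t'$ run over all distinct indices outside their union, and the sum has the form
\[
\sum_{s,s',t,t'\text{ distinct}}Z_1(s,t)Z_2(t,s')Z_3(s',t')Z_4(t',s),
\]
where the matrices $Z_i$ are contractions by \eqref{Bessel}. By \eqref{color}, this is $4^4$ times an average of traces of products of contractions of size at most $N$. Its modulus is therefore at most $4^4N$. Hence
\[
q_r|\Sigma_{u,v}|\lesssim n^r/N^3\le n^{2l}/N^3\le\tau^2,
\]
because $n^2\le N$. This proves \eqref{Oa}.

By \eqref{Wj} and \eqref{Oa}, we can fix $I$ so that
\[
\frac1\tau\sum_{j<l}W_j+\frac{W_l}{n\tau}+\frac1{\tau^2}\sum_{a\le l/2}O_a\lesssim1.
\]
For $k\in I$ let $d_k$ be the sum of $m(U)^2$ over the $l$-element sets $U\subset I$ containing $k$. Then $\sum_kd_k=lW_l$. Let $J$ consist of $n$ indices with the smallest $d_k$, so that $d_k\le lW_l/n\lesssim\tau$ on $J$.

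The diagonal entry of $MM^{\mathsf T}$ at $S$ is at most $d_k$ for any $k\in S$. So the principal submatrix of $MM^{\mathsf T}$ indexed by the sets $S\subset J$ has norm at most $\max_{k\in J}d_k+\sqrt{O_a}\lesssim\tau$. It follows that the matrix $M_{a,b}(m)$ of $\phi_J$, and its transpose, have norm $\lesssim\sqrt\tau$. The moments of orders $j<l$ are controlled by $W_j$ and \eqref{HS}. The bound for $K_l$ follows from Theorem \ref{T1}.
\end{proof}

Distributions with random support were used in \cite{AAK} as examples far from $l$-wise independence. In part (b) we need this property on all sets of $n$ coordinates at once, together with exact orthogonality.

\begin{proof}[Proof of Theorem \ref{T3}(b)]
By decreasing $c_l$ we may assume that $\tau$ exceeds any prescribed constant depending on $l$, since the assertions are trivial when $c_l\sqrt\tau\le1$. Then $n$ and $N$ are large, and $N\le n^{l-1}$. Put
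\[
\Delta=\binom nl,\qquad t_0=\frac16\sqrt{\frac{\Delta}{nN}}\gtrsim\sqrt\tau.
\]
Let $\mathcal Q$ be the class of polynomials $Q$ as in Lemma \ref{Ltest} whose nonconstant coefficients have sum of squares at most $1/n$. For independent uniform points $y_1,\ldots,y_N$ of $\{-1,1\}^n$, define
\[
\Theta=\max_{Q\in\mathcal Q}\#\{i:\ Q(y_i)\ge t_0\}.
\]
We first show that $\E\Theta\ge N/2$.

The functions $e_j(x)=\sum_{|S|=j}x^S$ satisfy $e_1e_j=(j+1)e_{j+1}+(n-j+1)e_{j-1}$ on the cube. Hence $l!\,n^{-l/2}e_l$ is a monic polynomial of degree $l$ in $e_1/\sqrt n$, with coefficients bounded in terms of $l$. As $l$ is even, $-e_l\lesssim\sqrt\Delta$. Let
\[
P(x)=\sum_{i=1}^Ne_l(xy_i),
\]
where $xy_i$ is the coordinatewise product. For fixed $x$ the summands are independent, with mean zero and variance $\Delta$. Put $s=\sqrt{n/(N\Delta)}$. Since $N\ge n^2$ and $n$ is large, $-se_l\le1$. The inequality $e^z\le1+z+z^2$, valid for $z\le1$, gives $\E e^{-sP(x)}\le e^{Ns^2\Delta}=e^n$. Thus
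\[
\PP\big(\min_xP(x)<-3\sqrt{nN\Delta}\big)\le2^ne^{-2n}\le e^{-n}.
\]
The sum of the squared coefficients of $P$ has mean $N\Delta$, so it exceeds $9N\Delta$ with probability at most $1/9$. Outside these two events, $Q=1+P/(3\sqrt{nN\Delta})$ belongs to $\mathcal Q$.

Each $P(y_i)$ has mean $\Delta$ and variance at most $N\Delta$. So with probability at least $1-4N/\Delta$ we have $P(y_i)\ge\Delta/2$, and then $Q(y_i)\ge t_0$. Since $N/\Delta\lesssim1/n$,
\[
\E\Theta\ge N\big(1-e^{-n}-1/9-4N/\Delta\big)\ge N/2.
\]
Changing one point $y_i$ changes $\Theta$ by at most $1$. The bounded differences inequality $\PP(\Theta\le\E\Theta-z)\le e^{-2z^2/N}$ of \cite{McD} therefore gives $\PP(\Theta<N/4)\le e^{-N/8}$.

Now take an $N\times N$ matrix of independent random signs. With probability at least $1/2$ its norm is at most $C_0\sqrt N$, where $C_0$ is absolute \cite[Section 4.4]{Ver}. There are at most $N^{\sqrt N}$ sets $J$ of $n$ columns, and $N^{\sqrt N}e^{-N/8}<1/2$. So we can fix a matrix of norm at most $C_0\sqrt N$ whose rows, restricted to any such $J$, have $\Theta\ge N/4$. Let $\chi$ be a uniformly random row of this matrix. For every $J$ there is $Q_J\in\mathcal Q$ with $\E\,Q_J(\chi_J)\ge t_0/4$.

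The mean of $\chi$ has Euclidean norm at most $C_0$, and its Gram matrix has norm at most $C_0^2$. So $\sigma(\chi,\M_2)$ is bounded by an absolute constant. Corollary \ref{C1}, applied with $2$ in place of $l$, gives pairwise independent Rademacher variables $\phi_1,\ldots,\phi_N$ with $\PP(\chi=x)\le K_0\,\PP(\phi=x)$ for all $x$, where $K_0$ is absolute. This system is orthonormal, and for every $J$
\[
\E\,Q_J(\phi_J)\ge\frac{t_0}{4K_0}\ge c_l\sqrt\tau.
\]
The left side is at most $K_l(\phi_J)$ by Lemma \ref{Ltest}, and at most $1+\mu_2(\phi_J)/\sqrt n$ by the Cauchy--Schwarz inequality.
\end{proof}

We finish with the random distributions themselves. By \cite{AAK} (see also \cite[Section 1.3]{OZ}), for $l\ge3$ the uniform distribution on $N$ random points of the cube needs $N$ of order at least $n^{l-1}$ to be close to $l$-wise uniformity. The Euclidean bound guarantees closeness only from order $n^l$ on. Corollary \ref{C1} closes this gap.

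\begin{proposition}
Let $3\le l\le n\le\sqrt N$. The expected total variation distance from the empirical distribution of $N$ independent uniform points $y_1,\ldots,y_N$ of $\{-1,1\}^n$ to the set of $l$-wise uniform distributions is $\lesssim\sqrt{n^{l-1}/N}$.
\end{proposition}
\begin{proof}
Put $\tau=n^{l-1}/N$. It suffices to show that $\E\sigma^2\lesssim\tau$. Here $m(S)=N^{-1}\sum_iy_i^S$ and $\E\,m(S)^2=1/N$, which together with \eqref{HS} settles the orders $j<l$.

Let $a+b=l$, $1\le a\le b$ and $M=M_{a,b}(m)$. The entry of $MM^{\mathsf T}$ at $(S,S')$ is
\[
\frac1{N^2}\sum_{i,i'}\sum_Ty_i^{S\cup T}\,y_{i'}^{S'\cup T},
\]
where $T$ runs over the $b$-element sets disjoint from $S\cup S'$. If $S=S'$, the terms with $i=i'$ give a constant not exceeding $n^b/N\le\tau$. If $S\ne S'$, they give a variable with second moment at most $n^{2b}/N^3$. The terms with $i\ne i'$ are Walsh functions of the coordinates of the points, each occurring at most twice. They give a variable with second moment at most $2n^b/N^2$.

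So $MM^{\mathsf T}$ is the sum of a diagonal matrix of norm at most $\tau$ and a matrix whose squared Hilbert--Schmidt norm has mean
\[
\lesssim n^{2l}/N^3+n^{l+a}/N^2\le2\tau^2.
\]
Hence $\E\|M\|^2\lesssim\tau$.
\end{proof}

\end{document}
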